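# The Exact Price of Misspecification in Biased Maximum Likelihood Bandit Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Hsieh, Bhattacharya and Kumar bound the sample-path regret of the BMLE bandit algorithm by a multiple of its bias $\alpha(t)$, and they expect a misspecified likelihood to cost some efficiency. We determine, to first order in $\alpha(t)$ and for arms with distinct means, how far regret can be reduced without lowering the exponential rate at which the probability of locking onto a bad arm decays.

For Bernoulli bandits we find the exact regret constant of BMLE and prove that no such reduction is possible. The same holds for the Gaussian BMLE index even when the rewards are not Gaussian and the competitor knows their true family. This covers light-tailed i.i.d. arms and finite Markov arms, provided each suboptimal arm is capable of paying more than the best mean.

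For rewards in $[0,1]$, under the same proviso, we compute the worst-case loss factor of a class of sample-mean indices exactly. It is $1$ for the Gaussian index, about $1.70$ for the Bernoulli index when the best mean is $1/2$, and infinite for UCB and KL-UCB. Finally, consider policies that explore each arm at a rate determined continuously by that arm's law, given the best arm. Among them, only those that explore in inverse proportion to the gap, as the Gaussian index does, can be efficient in every family.

## 1 Introduction

A learner who acts on a maximum likelihood estimate may stop collecting the data that would correct it. Kumar and Becker [3] addressed this by biasing the likelihood toward models with a high optimal reward. For a bandit with mean vector $\theta$ and history $\mathcal H_t$, the biased maximum likelihood estimator (BMLE) maximizes

$$L(\mathcal H_t;\theta)\,\exp\big(\alpha(t)\,g(\max_i\theta_i)\big),\tag{1}$$

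where $g$ is increasing and $\alpha(t)$ grows sublinearly.

Liu et al. [1] derive closed-form indices from (1) for Bernoulli and Gaussian rewards. For two Bernoulli arms and any $c>1$, they show that with high probability the regret never exceeds $c\,\alpha(t)$ plus a constant [1, Proposition 5]. They give no lower bound, and they leave open the cost of using the wrong likelihood [1, Remark 7].

A sample-path bound can always be improved by exploring less. The cost is a greater chance of settling on a bad arm. We therefore ask how small the regret can be among policies that are as reliable as BMLE, and call a policy *efficient* if no equally reliable one has smaller regret. The competitor is told the true exponential family of every arm. We obtain four results.

(i) The Bernoulli index is efficient on every Bernoulli instance. Its exact regret per suboptimal arm is less than $(1-\theta_1)\alpha(t)/2$ to first order, where $\theta_1$ is the best mean.

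(ii) The Gaussian index is efficient for all light-tailed laws and for finite Markov arms, provided each suboptimal arm can pay more than the best mean. For this index, the loss anticipated in [1] does not occur.

(iii) For rewards in $[0,1]$, under the same proviso, we give a formula for the worst-case loss. It covers both BMLE indices, UCB and KL-UCB.

(iv) Property (ii) determines the allocation of the Gaussian index up to constants, among policies whose exploration rates are separable across arms and continuous in the reward law. The policy is not assumed to use only sample means.

**Related work.** Our lower bound uses the change of measure of Lai and Robbins [4] and has the form of the program of Graves and Lai [5]. The published version [2] of [1] proves order-optimal regret for the Gaussian index under sub-Gaussian rewards, without sharp constants. Cowan and Katehakis [6] had studied the same index as an "inflated sample mean", and its almost sure regret rate is their result.

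The closest work is by Fan and Glynn [7]. On the scale $\log t$, they compute regret tail exponents of KL-UCB, also under misspecification, and bound the regret needed for a lighter tail. Formula (9) below extends their exponent formula to other divergences and scales. Panda and Agrawal [8] study regret tails for general reward classes. Simchi-Levi, Zheng and Zhu [9, 10] use bonuses of order $1/n$ and determine the order of the trade-off between regret and tail risk. We determine its exact constant for BMLE on each instance. To our knowledge, results (i)–(iv) are new. The conjugate law used for (ii) is a classical tool of ruin theory and sequential testing [11].

## 2 Problem Setup

There are $N\ge2$ independent arms. Arm $i$ yields i.i.d. rewards $X_{i,1},X_{i,2},\dots$ with law $F_i$ and mean $\theta_i$, and $\bar X_{i,n}$ is the average of the first $n$. At time $t$, the arm has been pulled $N_i(t)$ times, with total reward $S_i(t)$ and sample mean $p_i(t)$. Policies may be randomized and do not know the horizon.

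An *instance* $\nu=(F_1,\dots,F_N)$ has distinct means. In the instance named $\nu$, arm 1 is best and $\Delta_i=\theta_1-\theta_i$. The sample-path regret is $R(t)=\sum_i\Delta_iN_i(t)$. The function $\alpha$ is nondecreasing, unbounded and positive for $t\ge2$, and $\alpha(t)/t$ eventually decreases to $0$.

All laws are *light-tailed*, meaning that $\Lambda_F(u)=\log\mathbb E_Fe^{uX}$ is finite exactly on an open set. Bounded, Gaussian, Poisson and gamma laws qualify. The *tilts* of $F$ are the laws $e^{ux-\Lambda_F(u)}F(dx)$. We use the following standard facts about the Legendre transform $\Lambda_F^*$ [12].

- It is convex and lower semicontinuous, and vanishes only at the mean.
- Each $x$ strictly between the ends of the support is the mean of exactly one tilt $F'$, and $\mathrm{KL}(F',F)=\Lambda_F^*(x)$.
- For $x$ below the mean, $\mathbb P(\bar X_n\le x)\le e^{-n\Lambda_F^*(x)}$, and symmetrically above the mean.

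Let $\mathcal M(\nu)$ be the set of instances whose $i$th law is a tilt of $F_i$ for every $i$. If $\nu$ is Bernoulli with means in $(0,1)$, this is the set of all such Bernoulli instances. We call $\nu$ *nondegenerate* if $F_i((\theta_1,\infty))>0$ for every $i\ge2$. An arm that fails this condition can be discarded unexplored by anyone who knows its family.

The *regret rate* of a policy $\pi$, and its *lock-in exponent* at a suboptimal arm $j$, are

$$C^\pi(\nu)=\inf\{c:\ \mathbb P_\nu(R(t)\le c\,\alpha(t))\to1\},\tag{2}$$

$$E_j^\pi(\nu)=\lim_{\varepsilon\downarrow0}\ \liminf_{t\to\infty}\ \frac{-\log\mathbb P_\nu\big(N_j(t)\ge(1-\varepsilon)t\big)}{\alpha(t)}.\tag{3}$$

**Definition 1.** Fix $\nu$. A policy $\pi'$ is *as reliable as* $\pi$ if $E_j^{\pi'}(\nu')\ge E_j^\pi(\nu')$ for every $\nu'\in\mathcal M(\nu)$ and every arm $j$ suboptimal in $\nu'$. Let $C_\pi^*(\nu)$ be the infimum of $C^{\pi'}(\nu)$ over these policies. We call $\pi$ *efficient at $\nu$* if $C^\pi(\nu)=C^*_\pi(\nu)$.

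Requiring reliability on a larger model only removes competitors, so our efficiency results carry over to larger models. When $\alpha(t)=\log t$, consistency in the sense of [4] implies $E_j\ge1$. Definition 1 replaces this fixed requirement by the reliability that $\pi$ actually delivers.

## 3 The BMLE Algorithm as a Level Rule

### 3.1 Level Rules

Let $D$ be a closed interval containing the rewards, with all means in its interior $D^\circ$. We call $v:D\times D^\circ\to[0,\infty)$ *regular* if:

- (a) $v$ is continuous, and $v(x,y)>0$ exactly when $x<y$;
- (b) $\sup_x|v(x,y')-v(x,y)|\to0$ as $y'\to y$;
- (c) $\sup_xv(x,y)/(1+|x|)<\infty$ for each $y$.

For $D=[0,1]$, condition (a) implies the other two. We say that arm $i$ is *below $y$* at time $t$ if

$$N_i(t)\,v(p_i(t),y)\ge\alpha(t).\tag{4}$$

**Definition 2.** A *$v$-policy* first pulls each arm once. Afterwards, for every $y\in D^\circ$, the arm pulled at time $t+1$ is below $y$ at time $t$ only if all arms are. For $x<y$ we write $r(x,y)=(y-x)/v(x,y)$.

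The UCB index $p_i+\sqrt{2\alpha/N_i}$ gives a $v$-policy with $v=(y-x)_+^2/2$. KL-UCB [13] with threshold $\alpha(t)$ has $v=\mathrm{kl}(x,y)\mathbf 1\{x<y\}$, where $\mathrm{kl}$ is the Bernoulli divergence.

### 3.2 The Two BMLE Indices

Let $K(\cdot,q)$ be the function $\Lambda^*$ of the member with mean $q$ of the assumed exponential family, and let $g$ be strictly increasing. Maximizing (1) selects an arm with the largest value of

$$\sup_q\{\alpha(t)g(q)-N_i(t)K(p_i(t),q)\}.\tag{5}$$

This value is at most $\alpha(t)g(y)$ exactly when (4) holds with

$$v_g(x,y)=\inf_{q>y}\frac{K(x,q)}{g(q)-g(y)}.\tag{6}$$

So BMLE is a $v_g$-policy, whether or not its likelihood is correct.

The *Gaussian index* of [1] is $p_i(t)+\alpha(t)/(2N_i(t))$. It has $v_G(x,y)=2(y-x)_+$, which is regular on $\mathbb R$, and $r_G\equiv1/2$.

The *Bernoulli index* of [1] takes $K=\mathrm{kl}$ and $g=\log$. It equals $\alpha\,[h(S_i/\alpha)-h(N_i/\alpha)]$, where

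$$h(z)=(z+1)\log(z+1)-z\log z .$$

We write $v_B$ and $r_B$ for its functions.

**Lemma 1.** *The function $v_B$ is regular on $[0,1]$. For $x<\theta$, the number $1/v_B(x,\theta)$ is the unique root $n$ of $h(n)-h(nx)=\log(1/\theta)$. The range of $r_B(\cdot,\theta)$ on $[0,\theta)$ is*

$$\Big[\theta\,h^{-1}\big(\log\tfrac1\theta\big),\ \tfrac{1-\theta}{2}\Big).$$

The proof is in Appendix A.

## 4 A Lower Bound and the Analysis of BMLE

We start with two lemmas, proved in Appendix B. The first applies to every policy.

**Lemma 2.** *Let arm $j$ be suboptimal in $\nu'=(H_1,\dots,H_N)$. Let $F_1,\dots,F_N$ be laws, possibly with equal means, such that $F_j=H_j$ and all $\mathrm{KL}(F_i,H_i)$ are finite. Suppose that, under these laws, the probability of*

$$A_t=\{N_i(t)\le w_i\alpha(t)\text{ for all }i\ne j\}$$

*does not tend to $0$. Then $E_j(\nu')\le\sum_{i\ne j}w_i\,\mathrm{KL}(F_i,H_i)$.*

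For a regular $v$, a law $F$ on $D$, and $y\in D^\circ$ smaller than the mean of $F$, define

$$\kappa_F(y)=\inf_{x\in D,\ x<y}\frac{\Lambda_F^*(x)}{v(x,y)}.\tag{7}$$

**Lemma 3.** *We have $\kappa_F(y)>0$ and $\liminf_{y'\downarrow y}\kappa_F(y')\ge\kappa_F(y)$. For each $\kappa<\kappa_F(y)$ and all large $b$,*

$$\mathbb P_F\big(\exists n:\ n\,v(\bar X_n,y)\ge b\big)\le e^{-\kappa b}.$$

We can now identify the least regret compatible with a given reliability.

**Proposition 1.** *Fix a policy $\pi$ and an instance $\nu$. Let $\mathcal W$ be the set of $(w_2,\dots,w_N)\in(0,\infty)^{N-1}$ satisfying*

$$\sum_{i\ge2}w_i\,\mathrm{KL}(F_i,H_i)\ge E_1^\pi(\nu')\tag{8}$$

*for every $\nu'=(F_1,H_2,\dots,H_N)\in\mathcal M(\nu)$ in which arm 1 is suboptimal. Then $C_\pi^*(\nu)$ equals $V=\inf_{w\in\mathcal W}\sum_i\Delta_iw_i$. More precisely:*

*(i) If $c<V$, every policy as reliable as $\pi$ has $\mathbb P_\nu(R(t)\le c\,\alpha(t))\to0$.*

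*(ii) If $c>V$, some policy as reliable as $\pi$ has regret rate at most $c$ at $\nu$, and regret rate at most that of $\pi$ on the rest of $\mathcal M(\nu)$.*

By (ii), an inefficient policy is dominated on the whole model. The next result describes level rules under arbitrary light-tailed rewards.

**Proposition 2.** *Let $v$ be regular, let $\pi$ be a $v$-policy, and put $w_i=1/v(\theta_i,\theta_1)$ for $i\ge2$.*

*(i) Almost surely $N_i(t)/\alpha(t)\to w_i$. Hence $C^\pi(\nu)=\sum_{i\ge2}r(\theta_i,\theta_1)$.*

*(ii) For each suboptimal arm $j$,*

$$E_j^\pi(\nu)=\sum_{i:\,\theta_i>\theta_j}\kappa_{F_i}(\theta_j).\tag{9}$$

*(iii) For $\varepsilon>0$, $\beta<E_j^\pi(\nu)$ and all large $k$,*

$$\mathbb P_\nu\big(\exists t:\ N_j(t)\ge\max\{k,(1+\varepsilon)w_j\alpha(t)\}\big)\le e^{-\beta\alpha(k)}.\tag{10}$$

*If $\alpha(t)/\log t\to\infty$, then also $\mathbb E R(t)/\alpha(t)\to C^\pi(\nu)$.*

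**Proposition 3.** *Suppose all arms belong to the exponential family assumed by BMLE, and $v_g$ is regular. Then BMLE is efficient at every instance. In particular, on Bernoulli instances with means in $(0,1)$, the Bernoulli index satisfies*

$$C^\pi(\nu)=C_\pi^*(\nu)=\sum_{i\ge2}r_B(\theta_i,\theta_1)<(N-1)\frac{1-\theta_1}{2}.$$

**Proof Sketch:** By (6) and (9), BMLE overlooks an arm of mean $q>\theta_1$ with exponent at least $g(q)-g(\theta_1)$. A competitor must match this for every $q$. Lemma 2 then forces it to sample as much as BMLE does. Appendices C, D and E contain the proofs of Propositions 1–3. □

**Remark 1.** By Lemma 1, the condition $c>1$ in [1, Proposition 5] can be relaxed to $c\ge1/2$, and no smaller $c$ works on all instances. For the schedules of [1, Proposition 3] that satisfy our assumptions on $\alpha$, the coefficient $32/(3\Delta_i)$ becomes $r_B(\theta_i,\theta_1)$. No equally reliable policy has a smaller total, in probability or in expectation.

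## 5 Analysis Under a Misspecified Likelihood

### 5.1 The Gaussian Index Loses Nothing

We also allow the independence assumption to be wrong. A *Markov arm* is an irreducible finite chain with a fixed initial state. It moves once per pull and pays a function of its new state. Its mean $\theta_i$ is the stationary mean, and competitors may observe its states.

**Proposition 4.** *Let $\pi$ be the Gaussian index policy.*

*(i) At every nondegenerate instance, $C^\pi(\nu)=C^*_\pi(\nu)=(N-1)/2$.*

*(ii) Consider Markov arms with distinct means, where each suboptimal arm has a cycle of average reward greater than $\theta_1$. Then $R(t)/\alpha(t)\to(N-1)/2$ almost surely. If a policy has lock-in exponents at least those of $\pi$ on all instances with the same transition graphs and reward functions, then $\mathbb P(R(t)\le c\,\alpha(t))\to0$ for every $c<(N-1)/2$.*

**Proof Sketch:** The Gaussian index places an arm below $y$ once its shortfall $N_iy-S_i$ reaches $\alpha/2$. Each suboptimal law has a conjugate tilt, with mean above $y=\theta_1$, against which the log-likelihood ratio is a multiple of this shortfall. The index therefore runs a likelihood ratio test in every family at once. See Appendix E. □

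**Remark 2.** Misspecification does change the reliability, as (9) shows. Proposition 4 says that this reliability could not have been obtained with less regret, even with knowledge of the family.

### 5.2 The Exact Price for Other Indices

**Proposition 5.** *Let $v$ be regular on $[0,1]$, let $\pi$ be a $v$-policy, and let $\theta\in(0,1)$. For every $N\ge2$,*

$$\sup_\nu\frac{C^\pi(\nu)}{C^*_\pi(\nu)}=\frac{\sup_{0\le x<\theta}r(x,\theta)}{\inf_{0\le x<\theta}r(x,\theta)},\tag{11}$$

*where $\nu$ ranges over nondegenerate instances on $[0,1]$ with best mean $\theta$. The supremum is approached by instances in which all arms are supported on a common set $\{0,a\}$.*

The proof is in Appendix F. The worst case thus needs nothing more than Bernoulli rewards with a misspecified scale. By Lemma 1, the price (11) of the Bernoulli index is

$$\frac{1-\theta}{2\theta\,h^{-1}(\log(1/\theta))}.\tag{12}$$

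This exceeds $1$ for every $\theta$. It tends to $e/2$ as $\theta\to0$, is about $1.70$ at $\theta=1/2$, and is asymptotic to $\frac12\log\frac1{1-\theta}$ as $\theta\to1$.

| Index | $r(x,\theta)$ | Price (11) |
|---|---|---|
| Gaussian BMLE | $1/2$ | $1$ |
| Bernoulli BMLE | $r_B(x,\theta)$ | (12) |
| UCB | $2/(\theta-x)$ | $\infty$ |
| KL-UCB | $(\theta-x)/\mathrm{kl}(x,\theta)$ | $\infty$ |

**Remark 3.** The biased estimate $(S_i+\alpha)/(N_i+\alpha)$ appears in [1] as an intermediate quantity. Used directly as an index, it has $v=(y-x)_+/(1-y)$ and $r(x,\theta)=1-\theta$. Its price is therefore $1$.

### 5.3 Which Policies Can Lose Nothing

A policy that looks beyond sample means could try to learn each arm's family from the data. Under the hypotheses below, this produces no new allocation that is efficient in every family.

Fix a law $G$ on $[0,1]$ for arm 1, with mean $\theta\in(0,1)$. Let $\mathcal P$ be the convex set of finitely supported laws on $[0,1]$ with mean less than $\theta$ and some mass above $\theta$.

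**Proposition 6.** *Let $\pi$ be any policy. Suppose there are functions $w_i:\mathcal P\to[0,\infty)$, $i\ge2$, such that $N_i(t)/\alpha(t)\to w_i(F_i)$ in probability whenever $F_1=G$ and $F_2,\dots,F_N\in\mathcal P$. Suppose also that $\pi$ is efficient whenever these laws have distinct means.*

*(i) Each $w_i(F)$ depends only on the mean and the support of $F$.*

*(ii) If $w_i$ is continuous along line segments in $\mathcal P$, then for some constant $c_i$,*

$$w_i(F)=\frac{c_i}{\theta-\operatorname{mean}(F)}\qquad\text{for all }F\in\mathcal P.$$

The proof is in Appendix G. For two arms, the first hypothesis says only that a deterministic limit exists. By (i), a policy of this kind is inefficient somewhere if it treats two laws with the same mean and support differently, for example because their variances differ.

## 6 Concluding Remarks

With its exact constant, the sample-path guarantee of Bernoulli BMLE cannot be improved without losing reliability. The Gaussian index keeps this property on every nondegenerate light-tailed instance, and (11) measures how far other level rules fall short on bounded rewards.

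These results are first-order limits for fixed instances. We have not determined the second-order terms. We also do not know whether Proposition 6 holds for $N\ge3$ when one suboptimal arm's exploration rate may depend on the others.

# Appendix

We repeatedly use $\alpha(s)\ge(s/t)\alpha(t)$ for large $s\le t$.

## A Proof of Lemma 1

For $n>0$, the function $\log q-n\,\mathrm{kl}(x,q)$ is maximized at $q=(nx+1)/(n+1)$. Its maximum is $-\phi(n,x)$, where $\phi(n,x)=h(n)-h(nx)$. By (6),

$$n\,v_B(x,y)\ge1\iff\phi(n,x)\ge\log(1/y).$$

The function $\phi$ is continuous, and $\phi(n,1)=0$. For $x<1$, it increases strictly in $n$ from $0$ to $\log(1/x)$, because

$$\partial_n\phi=\log(1+1/n)-x\log(1+1/(nx))>0.$$

Hence $v_B$ is finite, is positive exactly when $x<y$, and is given by the stated root. The sets $\{v_B>1/n\}$ and $\{v_B<1/n\}$ are described by strict inequalities between $\phi(n,x)$ and $\log(1/y)$. They are therefore open, so $v_B$ is continuous.

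Fix $\theta$ and put $n_0=h^{-1}(\log(1/\theta))$. For $n\ge n_0$ define $S(n)=h^{-1}(h(n)+\log\theta)<n$. As $x$ ranges over $[0,\theta)$, the root $n=1/v_B(x,\theta)$ ranges over $[n_0,\infty)$ and satisfies $S(n)=nx$. Thus $r_B(x,\theta)=n\theta-S(n)$.

The logarithmic mean of $z$ and $z+1$ exceeds their geometric mean. This gives

$$h'(z)^2=\log^2(1+1/z)<\frac1{z(z+1)}=-h''(z),$$

so $h'e^h$ is strictly decreasing. For $n>n_0$ it follows that

$$S'(n)=\frac{h'(n)}{h'(S(n))}<e^{h(S(n))-h(n)}=\theta .$$

So $n\theta-S(n)$ increases strictly from $n_0\theta$.

Finally, $h(z)=1+\int_z^{z+1}\log u\,du=1+\log(z+\frac12)+O(z^{-2})$. Therefore $S(n)+\frac12=\theta(n+\frac12)+O(1/n)$, and $n\theta-S(n)\to(1-\theta)/2$. □

## B Proofs of Lemmas 2 and 3

**Lemma 2.** Let $\ell_i(n)$ be the log-likelihood ratio of $F_i$ to $H_i$ on the first $n$ rewards. Under $F_i$, the strong law gives $m^{-1}\max_{n\le m}\ell_i(n)\to\mathrm{KL}(F_i,H_i)$ almost surely.

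Fix $B>\sum_{i\ne j}w_i\mathrm{KL}(F_i,H_i)$. The log-likelihood ratio of the history is $L_t=\sum_i\ell_i(N_i(t))$, and $\mathbb P_F(A_t\cap\{L_t>B\alpha(t)\})\to0$. Hence

$$\mathbb P_{\nu'}(A_t)\ge e^{-B\alpha(t)}\big(\mathbb P_F(A_t)-o(1)\big).$$

The last factor is bounded away from zero along a subsequence. For each $\varepsilon>0$, the event $A_t$ eventually implies $N_j(t)\ge(1-\varepsilon)t$. So $E_j(\nu')\le B$. □

**Lemma 3.** Let $\mu$ be the mean of $F$. For $x\le y$, convexity gives $\Lambda_F^*(x)\ge\Lambda_F^*(y)(\mu-x)/(\mu-y)$. Together with (c), this shows $\kappa_F(y)>0$.

Fix $y_0\in(y,\mu)$. For $y'\in(y,y_0)$,

$$\frac1{\kappa_F(y')}\le\frac1{\kappa_F(y)}+\frac{\sup_x|v(x,y')-v(x,y)|}{\Lambda_F^*(y_0)}.$$

Condition (b) now gives the second claim.

Take a positive $\kappa'$ with $\kappa<\kappa'<\kappa_F(y)$. If $n\,v(\bar X_n,y)\ge b>0$, then $\bar X_n<y$ and

$$n\Lambda_F^*(\bar X_n)\ge\max\{\kappa'b,\ n\Lambda_F^*(y)\}.$$

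Since $\Lambda_F^*$ is nonincreasing below $\mu$, Chernoff's bound gives $\mathbb P(\bar X_n\le\mu,\ n\Lambda_F^*(\bar X_n)\ge z)\le e^{-z}$. Summing over $n$ yields $O(1+b)e^{-\kappa'b}$. □

## C Proof of Proposition 1

**(i)** Choose $\eta>0$ with $c+\eta\sum_i\Delta_i<V$. On the event $R(t)\le c\,\alpha(t)$, round each $N_i(t)/\alpha(t)$, $i\ge2$, up to a positive multiple of $\eta$. The result is one of finitely many vectors $w$, each with $\sum_i\Delta_iw_i<V$.

Each such $w$ violates (8) for some $\nu'$. The competitor's exponent at $\nu'$ is at least that of $\pi$. By Lemma 2, the probability that $N_i(t)\le w_i\alpha(t)$ for all $i\ge2$ tends to zero. A union bound completes the proof.

**(ii)** Take $w\in\mathcal W$ with $\sum_i\Delta_iw_i\le c$. We modify $\pi$ on data that resemble $\nu$, in the manner of Hodges' estimator. Say that the data *match* at time $t$ if $|p_i(t)-\theta_i|\le N_i(t)^{-1/4}$ for all $i$. After pulling each arm once, the policy $\pi'$ acts at time $t+1$ by the first applicable rule.

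1. If $\min_iN_i(t)<\sqrt{\alpha(t)}$, pull a least-pulled arm.
2. If the data match, pull an arm $i\ge2$ with $N_i(t)<w_i\alpha(t)$. If there is none, pull arm 1.
3. Otherwise, resume a simulation of $\pi$ on the same reward sequences. Feed it stored rewards until it asks for one not yet drawn, and pull that arm.

Write $N_i^\pi$ for the counts of $\pi$ on these sequences. When rule 3 selects arm $i$ at time $t+1$, the simulation has consumed at most $t$ rewards. Therefore

$$N_i(t+1)\le N_i^\pi(t+1).\tag{13}$$

*Regret.* Rule 1 ensures that every arm is pulled infinitely often. Under $\nu$, the law of the iterated logarithm shows that the data eventually always match. So $\limsup N_i(t)/\alpha(t)\le w_i$ almost surely for $i\ge2$.

Under any other instance of $\mathcal M(\nu)$, some mean differs, and the data eventually never match. By (13), $N_i(t)\le N_i^\pi(t)+\sqrt{\alpha(t)}+O(1)$ almost surely. The regret rate is thus at most that of $\pi$.

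*Reliability.* Let $j$ be suboptimal in $\nu'=(H_1,\dots,H_N)\in\mathcal M(\nu)$, and put $k=\lceil(1-\varepsilon)t\rceil$. Suppose the $k$th pull of arm $j$ occurs by time $t$. For large $t$, the count $k-1$ exceeds all the thresholds in rules 1 and 2, which leaves two cases.

- The pull comes from rule 3. Then $N_j^\pi(t)\ge k$ by (13).
- We have $j=1$, and the data match at a time when $N_1=k-1$ and $N_i\ge w_i\alpha(k-1)$ for all $i\ge2$.

If $H_i\ne F_i$, then $\Lambda^*_{H_i}$ is continuous at $\theta_i$, where it equals $\mathrm{KL}(F_i,H_i)>0$. Chernoff's bound gives

$$\mathbb P_{H_i}\big(\exists n\ge m:\ |\bar X_{i,n}-\theta_i|\le n^{-1/4}\big)\le e^{-(1-o(1))\,m\,\mathrm{KL}(F_i,H_i)}.$$

If $H_1\ne F_1$, the second case therefore has probability $e^{-\Omega(t)}$. If $H_1=F_1$, independence of the reward sequences bounds its probability by

$$\exp\Big(-(1-\varepsilon-o(1))\,\alpha(t)\sum_{i\ge2}w_i\mathrm{KL}(F_i,H_i)\Big).$$

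Apply (8) and let $\varepsilon\downarrow0$ to obtain $E_j^{\pi'}(\nu')\ge E_j^\pi(\nu')$. □

## D Proof of Proposition 2

**Almost sure allocation.** Work on the event that $\bar X_{i,n}\to\theta_i$ for all $i$.

First we show that every arm is pulled infinitely often. Fix $y\in D^\circ$ with $y>\theta_1$. An arm pulled finitely often is eventually never below $y$. On the other hand, some arm has at least $t/N$ pulls for infinitely many $t$. For large such $t$, it is below $y$ when it receives its last pull up to $t$, since $\alpha(t)=o(t)$. All arms are then below $y$, so none is pulled finitely often.

Next take $y\in(\theta_i,\theta_1)$. Eventually $p_1(t)>y$, so arm 1 is not below $y$. From then on, arm $i$ is pulled only when $N_i(t)<\alpha(t)/v(p_i(t),y)$. Letting $y\uparrow\theta_1$ gives $\limsup N_i(t)/\alpha(t)\le w_i$.

It follows that $N_1(t)/t\to1$. The last pull of arm 1 up to time $t$ thus occurs at a time $s+1$ with $s/t\to1$. For fixed $y>\theta_1$ and large $t$, arm 1 is below $y$ at time $s$, and hence so is arm $i$. Therefore $N_i(t)\ge\alpha(s)/v(p_i(s),y)$. Letting $y\downarrow\theta_1$ proves (i).

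**Tail bound.** Let $\Sigma$ be the right side of (9). We first prove (10) for $\beta<\Sigma$. By Lemma 3, choose $y>\theta_j$, smaller than every mean exceeding $\theta_j$, such that $\sum_{i:\theta_i>\theta_j}\kappa_{F_i}(y)>\beta$. By continuity, choose $y'\in(\theta_j,\theta_1)$ and $\eta>0$ such that

$$v(p,y)\ge\eta\quad\text{and}\quad(1+\varepsilon/2)\,w_j\,v(p,y')\ge1\qquad\text{whenever }|p-\theta_j|\le\eta .$$

Outside an event of probability $e^{-\Omega(k)}$, we have $|\bar X_{j,n}-\theta_j|\le\eta$ for all $n\ge k-1$. Suppose this holds and the event in (10) occurs at time $t$.

Let $s+1$ be the last time up to $t$ at which arm $j$ is pulled, and let $n=N_j(s)$. Then $s\ge n\ge k-1$, and $n\ge(1+\varepsilon/2)w_j\alpha(s)$ for large $k$. So arm $j$ is below $y'$ at time $s$, and hence so is arm 1. There are two cases.

- If $\alpha(s)>\eta n$, then $m\,v(\bar X_{1,m},y')\ge\eta(k-1)$ for some $m$. By Lemma 3, this has probability $e^{-\Omega(k)}$.
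- If $\alpha(s)\le\eta n$, then arm $j$ is below $y$, and so is every arm. Each arm with $\theta_i>\theta_j$ then has $m\,v(\bar X_{i,m},y)\ge\alpha(k-1)$ for some $m$. These events are independent. By Lemma 3, their intersection has probability at most $e^{-\beta'\alpha(k-1)}$ for some $\beta'>\beta$.

This proves (10) for $\beta<\Sigma$. Taking $k=(1-\delta)t$ and then $\delta\downarrow0$ gives $E_j^\pi(\nu)\ge\Sigma>0$.

If $\alpha(k)/\log k\to\infty$, the right side of (10) is summable for $\beta>0$. Hence $\mathbb EN_j(t)\le(1+\varepsilon)w_j\alpha(t)+O(1)$. Fatou's lemma and (i) give the matching lower bound.

**Exactness of the exponent.** We may assume $\Sigma<\infty$. Each arm with $\theta_i>\theta_j$ then has mass below $\theta_j$. Replace its law by a tilt with mean $x_i<\theta_j$, keeping all means distinct. Arm $j$ is best in the new instance. Part (i) and Lemma 2 give

$$E_j^\pi(\nu)\le\sum_{i:\theta_i>\theta_j}\frac{\Lambda^*_{F_i}(x_i)}{v(x_i,\theta_j)}.$$

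Take the infimum over the $x_i$. A convex lower semicontinuous function of one variable is continuous on its domain, so this infimum is $\Sigma$. □

## E Proofs of Propositions 3 and 4

**Proposition 3.** Raise the mean of arm $i\ge2$ to $q>\theta_1$ within the family, and call the resulting instance $\nu'$. By (6), $K(x,q)\ge(g(q)-g(\theta_1))\,v_g(x,\theta_1)$ for all $x$. So (7) and (9) give $E_1^\pi(\nu')\ge g(q)-g(\theta_1)$.

Every $w\in\mathcal W$ therefore satisfies $w_iK(\theta_i,q)\ge g(q)-g(\theta_1)$ for all $q>\theta_1$. That is, $w_i\ge1/v_g(\theta_i,\theta_1)$. Propositions 1 and 2(i) now give $C_\pi^*(\nu)=C^\pi(\nu)$. The strict inequality follows from Lemma 1. □

**Proposition 4(i).** We prove more generally that every $v$-policy with regular $v$ satisfies, at every nondegenerate instance,

$$C_\pi^*(\nu)\ge(N-1)\,\underline r,\qquad\underline r=\inf_{x\in D,\ x<\theta_1}r(x,\theta_1).\tag{14}$$

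Fix $i\ge2$ and let $\psi(u)=\Lambda_{F_i}(u)-u\theta_1$. This function is convex, with $\psi(0)=0$ and $\psi'(0)=-\Delta_i<0$. It tends to infinity at the right end of its domain. If that end is finite, this holds because the domain is open. Otherwise it holds because $F_i$ has mass above $\theta_1$.

So $\psi$ has a root $u>0$, and $\psi'(u)>0$. The conjugate law $H(dx)=e^{u(x-\theta_1)}F_i(dx)$ is a tilt of $F_i$ with mean $\theta_1+\psi'(u)>\theta_1$. It satisfies

$$\mathrm{KL}(F_i,H)=u\Delta_i,\qquad\Lambda_H^*(x)\ge-ux-\Lambda_H(-u)=u(\theta_1-x).$$

Replace $F_i$ by $H$ to obtain $\nu'$. By (9), $E_1^\pi(\nu')=\kappa_H(\theta_1)\ge u\underline r$. Constraint (8) gives $w_iu\Delta_i\ge u\underline r$, so $\Delta_iw_i\ge\underline r$. Summing over $i$ proves (14). For the Gaussian index $r\equiv1/2$, and Proposition 2(i) gives equality. □

**Proposition 4(ii).** The proof of Proposition 2(i) used only the convergence of sample means. It therefore gives the almost sure limit here too.

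Fix $i\ge2$, with transition matrix $P$ and reward function $f$. Let $\psi(u)$ be the logarithm of the Perron eigenvalue of the matrix $P(s,s')e^{u(f(s')-\theta_1)}$. We use these standard facts [12, Section 3.1]:

- $\psi$ is convex and differentiable, with $\psi(0)=0$ and $\psi'(0)=-\Delta_i$;
- $\mathbb E\,e^{un(\bar X_{i,n}-\theta_1)}$ is within constant factors of $e^{n\psi(u)}$;
- sample means of irreducible finite chains concentrate exponentially.

The cycle assumption gives $\psi(u)\to\infty$. So $\psi$ has a root $u>0$, is negative on $(0,u)$, and has $\psi'(u)>0$. Let $\varphi>0$ be the right eigenvector at this root, and set

$$P^*(s,s')=P(s,s')\,e^{u(f(s')-\theta_1)}\,\varphi(s')/\varphi(s).$$

This stochastic matrix has the same graph as $P$. Its log-eigenvalue function is $\psi(u+\cdot)$, so its mean is $\theta_1+\psi'(u)>\theta_1$. Let $\nu^i$ be the instance with $P$ replaced by $P^*$.

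The log-likelihood ratio of $P$ to $P^*$ after $n$ steps is $un(\theta_1-\bar X_{i,n})+O(1)$. The proof of Lemma 2 thus applies with $u\Delta_i$ in place of the divergence.

Fix $u'\in(0,u)$. Choose $y>\theta_1$ with $\psi(u-u')+u'(y-\theta_1)<0$. Under $P^*$, the expectation of $e^{u'n(y-\bar X_{i,n})}$ decays geometrically in $n$. Markov's inequality and a union bound give

$$\mathbb P^*\big(\exists n:\ 2n(y-\bar X_{i,n})\ge b\big)=O(e^{-u'b/2}).$$

Under $\nu^i$, suppose arm 1 receives its $k$th pull by time $t$, where $k=\lceil(1-\varepsilon)t\rceil$. Outside an event of probability $e^{-\Omega(t)}$, it is below $y$ at that moment. Arm $i$ is then below $y$ too, so the displayed event occurs with $b=\alpha(k-1)$. Letting $\varepsilon\downarrow0$ and $u'\uparrow u$ gives $E_1^\pi(\nu^i)\ge u/2$.

Finally, suppose a competitor has $R(t)\le c\,\alpha(t)$ with probability not tending to zero, where $c<(N-1)/2$. Then for some $i\ge2$, the same is true of the event

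$$\Delta_iN_i(t)\le\frac{c\,\alpha(t)}{N-1}\quad\text{and}\quad\Delta_lN_l(t)\le c\,\alpha(t)\ \text{ for all }l\ge2 .$$

Lemma 2 bounds the competitor's exponent at $\nu^i$ by $uc/(N-1)<u/2$, a contradiction. □

## F Proof of Proposition 5

The upper bound follows from Proposition 2(i) and (14).

For the lower bound, let $a\in(\theta,1]$, and let $B_a(z)$ be the law on $\{0,a\}$ with mean $z$. Uniformly over $z\in(0,\theta)$ and $q\in(\theta,a)$,

$$\mathrm{KL}(B_a(z),B_a(q))=\Big(1-\frac za\Big)\log\frac a{a-q}+O(1),$$

where the constant depends only on $\theta$. The logarithm is at least $\log\frac a{a-\theta}$, which tends to infinity as $a\downarrow\theta$. So for fixed $x,x'\in(0,\theta)$,

$$\lim_{a\downarrow\theta}\ \sup_{\theta<q<a}\frac{\mathrm{KL}(B_a(x'),B_a(q))}{\mathrm{KL}(B_a(x),B_a(q))}=\frac{\theta-x'}{\theta-x}.\tag{15}$$

Fix $\delta>0$, a point $x'\in(0,\theta)$, and distinct $x_2,\dots,x_N\in(0,\theta)$. The instance $\nu=(B_a(\theta),B_a(x_2),\dots,B_a(x_N))$ is nondegenerate. For $a$ close to $\theta$, every $q\in(\theta,a)$ and every $i\ge2$, equations (7) and (15) give

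$$\kappa_{B_a(q)}(\theta)\le\frac{\mathrm{KL}(B_a(x'),B_a(q))}{v(x',\theta)}\le\frac{(1+\delta)\,r(x',\theta)}{\theta-x_i}\,\mathrm{KL}(B_a(x_i),B_a(q)).$$

By (9), the vector $w_i=(1+\delta)r(x',\theta)/(\theta-x_i)$ lies in $\mathcal W$. Hence

$$\frac{C^\pi(\nu)}{C_\pi^*(\nu)}\ge\frac{\sum_{i\ge2}r(x_i,\theta)}{(1+\delta)(N-1)\,r(x',\theta)}.$$

Let $\delta\downarrow0$ and let all $x_i$ approach a common point $x$. Then optimize over $x$ and $x'$. The endpoint $0$ is covered by continuity of $r$. □

## G Proof of Proposition 6

By symmetry, it suffices to treat $w_2$. For $F,F'\in\mathcal P$ with the same support, define

$$\Gamma(F,F')=\sup_H\frac{\mathrm{KL}(F',H)}{\mathrm{KL}(F,H)},$$

where $H$ ranges over the tilts of $F$ with mean greater than $\theta$. We claim that, whenever $\Gamma(F,F')$ is finite,

$$w_2(F)\le\Gamma(F,F')\,w_2(F').\tag{16}$$

Choose $F_3,\dots,F_N\in\mathcal P$ so that $\nu=(G,F,F_3,\dots,F_N)$ has distinct means. Let $\nu'=(G,H_2,\dots,H_N)$ be any instance occurring in (8). Put $F''=F'$ if the mean of $H_2$ exceeds $\theta$, and $F''=H_2$ otherwise. In both cases $F''\in\mathcal P$.

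Apply Lemma 2 to the laws $(G,F'',F_3,\dots,F_N)$, with weights decreasing to their limiting exploration rates. This gives

$$E_1^\pi(\nu')\le\Gamma(F,F')\,w_2(F')\,\mathrm{KL}(F,H_2)+\sum_{i\ge3}w_i(F_i)\,\mathrm{KL}(F_i,H_i).$$

The coefficients do not depend on $\nu'$. Increasing each by any $\delta>0$ therefore gives a point of $\mathcal W$. By Proposition 1,

$$C_\pi^*(\nu)\le\Delta_2\,\Gamma(F,F')\,w_2(F')+\sum_{i\ge3}\Delta_iw_i(F_i).$$

Efficiency says that the left side equals $\Delta_2w_2(F)+\sum_{i\ge3}\Delta_iw_i(F_i)$. This proves (16).

**(i)** Suppose $F$ and $F'$ also have the same mean $x$. For a tilt $H$ of $F$, the function $\log(dF/dH)$ is affine, so it has the same expectation under $F$ and $F'$. Thus

$$\mathrm{KL}(F',H)=\mathrm{KL}(F',F)+\mathrm{KL}(F,H).$$

If the mean of $H$ exceeds $\theta$, Pinsker's inequality gives $\mathrm{KL}(F,H)\ge2(\theta-x)^2$. Therefore

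$$\Gamma(F,F')\le1+\frac{\mathrm{KL}(F',F)}{2(\theta-x)^2}.$$

Divide the segment from $F$ to $F'$ into $m$ equal steps. All laws on it have the same mean and finite support, and their atoms are bounded away from zero. Consecutive laws thus have $\mathrm{KL}\le\chi^2=O(m^{-2})$. Applying (16) at each step gives

$$w_2(F)\le\big(1+O(m^{-2})\big)^m\,w_2(F').$$

Let $m\to\infty$, and then exchange $F$ and $F'$. This proves (i).

**(ii)** Let $F,F'\in\mathcal P$ have the same mean and arbitrary supports. All interior points of the segment between them share one support. By (i), $w_2$ is constant there, and continuity gives $w_2(F)=w_2(F')$. So $w_2$ is a function $w(x)$ of the mean $x\in(0,\theta)$ alone.

Apply (16) to $B_a(x)$ and $B_a(x')$, and let $a\downarrow\theta$. By (15),

$$(\theta-x)\,w(x)\le(\theta-x')\,w(x')\qquad\text{for all }x,x'\in(0,\theta).$$

Hence $(\theta-x)w(x)$ is constant. □
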